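# A golden-ratio threshold for records of chain graph models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The independency model of a chain graph over $n$ vertices can be recorded by one bit for each of the $\binom n2 2^{n-2}$ elementary triplets. No triplet can be left out if all models are to be told apart. The paper determines how many triplets are needed for almost all models, where every largest chain graph over a labelled vertex set counts once. If the triplets are fixed in advance, the threshold is
$$\varphi^{\,n+(\gamma+o(1))\sqrt{n\ln n}},$$
where $\varphi$ is the golden ratio and $\gamma=0.910\ldots$ Below the threshold, every set of triplets identifies only a vanishing fraction of the models. Above it, a suitable set identifies almost all of them. If the triplets are chosen adaptively in $r=o(n/\ln n)$ stages, the threshold is $\exp((1+o(1))\alpha_rn)$, with explicit constants satisfying $\alpha_r\sim(\ln r)/(3r)$ as $r\to\infty$. Both results also hold for directed acyclic graph models.

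*Keywords:* Chain graphs; The largest chain graph; Elementary triplets; Conditional independence tests; Lower bounds; Random graphs

## 1. Introduction

This paper is about the number of conditional independence statements needed to identify a chain graph model. Chain graphs go back to Lauritzen and Wermuth [7]. Frydenberg [5] proved that each of their Markov equivalence classes has a largest member. Volf and Studený [12] characterized these largest chain graphs and catalogued them up to five vertices. Their catalog records a model by saying which entries of a fixed table of elementary triplets it contains. Over $n$ vertices the table has $\binom n22^{n-2}$ entries (Ref. [12], Lemma 4.2).

The graph itself can be stored in $O(n^2)$ bits. However, it is the entries of the table that can be tested on a distribution, so one would like to know how far the table can be shortened. This is the same as asking how many error-free conditional independence tests, chosen in advance, identify the model. For undirected graph models, $\binom n2$ entries suffice.

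Earlier lower bounds rest on large undirected cliques. Zhang, Shiragur and Uhler [13] and Franquesa Monés, Zhang and Uhler [4] showed that verifying the model of a directed acyclic graph (DAG) takes $2^{\Omega(s)}$ tests, where $s$ is the size of the largest undirected clique of its essential graph. Ref. [4] also gives an adaptive algorithm with $n^{O(s)}$ tests. It follows from the work of Schmid and Sly [9] that $s$ is bounded in probability for a uniformly random DAG. These results therefore leave open whether a table of polynomial size could serve for nearly all models. We know of no earlier exponential lower bound for almost all models.

We show that the base 2 can be lowered to the golden ratio $\varphi$ if a vanishing fraction of the models may be lost. It cannot be lowered further, even if one asks to identify only a fixed positive fraction. We also find the second-order term of the exponent, and the exact first-order exponent when the tests are made in $r=o(n/\ln n)$ stages. In particular, polynomially many tests in $o(n/\ln n)$ stages identify almost no models.

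Section 2 introduces records and collects facts about random chain graphs. Section 3 proves the threshold for a fixed table (Theorems 3.3 and 3.4). Section 4 treats records made in stages (Theorems 4.3 and 4.4). Section 5 comments on the scope of the results.

## 2. Basic concepts

### 2.1. Chain graphs and independency models

We use the terminology of Ref. [12]. Graphs have a fixed vertex set $V$ with $|V|=n$, and their edges are lines or arrows. A route is *descending* if it follows lines and forward arrows. A *chain graph* has no descending cycle containing an arrow. Its *components* are the connected components of the graph formed by its lines.

We write $\mathrm{pa}(v)$ for the set of parents of $v$, and $\mathrm{bd}(v)$ for the set of vertices $u$ such that $u\to v$ or $u - v$. A parent of a component is a parent of one of its vertices. The set $\mathrm{an}(X)\supseteq X$ of *ancestors* of $X$ consists of the vertices having a descending route to $X$. A *complex* is an induced path $u_1\to u_2-\cdots-u_{k-1}\leftarrow u_k$ with $k\ge3$. Its two arrows are *complex arrows*.

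An *elementary triplet* $\langle x,y|Z\rangle$ consists of distinct vertices $x,y$ and a set $Z\subseteq V\setminus\{x,y\}$. We identify it with $\langle y,x|Z\rangle$ and call $X=Z\cup\{x,y\}$ its *support*. Let $G^X$ be the moral graph of the subgraph of $G$ induced by $\mathrm{an}(X)$. Thus two vertices of $\mathrm{an}(X)$ are adjacent in $G^X$ iff they are adjacent in $G$ or are parents of the same component contained in $\mathrm{an}(X)$. The triplet is *represented* in $G$ if $Z$ meets every path from $x$ to $y$ in $G^X$. Adding an ancestor to $X$ does not change $G^X$. Hence
$$\langle x,y|Z\rangle\text{ represented},\ \ z\in\mathrm{an}(X)\setminus X\quad\Longrightarrow\quad\langle x,y|Z\cup\{z\}\rangle\text{ represented}.\tag{1}$$

The represented elementary triplets determine the independency model of $G$. We use the following results of Frydenberg [5], in the form given in Ref. [12], Sections 2.3 and 2.4.

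**Theorem 2.1.** *Two chain graphs induce the same model iff they have the same underlying graph and the same complexes. Each equivalence class contains a unique largest chain graph, which arises from any member of the class by turning some non-complex arrows into lines.*

### 2.2. Records

Throughout the paper, $\mathcal G_n$ is either the class of all chain graphs over $V$ or the class of all DAGs over $V$. **All results hold for both choices.** A *model* is an independency model induced by a member of $\mathcal G_n$. Limits refer to $n\to\infty$ unless stated otherwise.

**Definition 2.1.** Let $\mathcal S$ be a set of elementary triplets. The *$\mathcal S$-record* of a model is the set of its triplets that belong to $\mathcal S$. The *resolution* of $\mathcal S$ is the number of distinct $\mathcal S$-records divided by the number of models.

A *decoder* assigns a model to every record. The resolution is the largest fraction of models that a decoder can recover. If it is at least $1-\eta$, then at most a fraction $2\eta$ of the models share their record with another model.

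**Example.** Given $\langle x,y|Z\rangle$, order $V$ so that $Z$ comes first, then $x$ and $y$, and then the other vertices. Draw all forward arrows except $x\to y$. The only elementary triplet represented in this DAG is $\langle x,y|Z\rangle$, while a complete DAG represents none. So resolution exactly 1 requires all $\binom n22^{n-2}$ triplets. This is essentially the construction behind the bounds in Refs. [4,13].

### 2.3. Layers and screening sets

The first *layer* of a chain graph is the union of its components without parents. The later layers are obtained by deleting the first layer and repeating. An ordered partition of $V$ is the partition into layers iff the following conditions hold:

- edges within a part are lines;
- all other edges are forward arrows;
- each component outside the first part has a parent in the immediately preceding part.

We say that $Y\subseteq V$ *screens* a vertex $v$ if $Y$ contains $\mathrm{bd}(v)$ and no vertex of a layer later than that of $v$.

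**Lemma 2.2.** *Suppose that $Y$ screens $v$, and that $u\ne v$ is neither adjacent to $v$ nor in a later layer. Then $\langle u,v|Y\setminus\{u,v\}\rangle$ is represented.*

**Proof.** No child of $v$ is an ancestor of the support. So the neighbours of $v$ in the moral graph are the vertices of $\mathrm{bd}(v)$, all of which lie in $Y\setminus\{u,v\}$. □

For a family $\mathcal Y$ of subsets of $V$ put
$$\mathcal S(\mathcal Y)=\{\langle x,y|(Y\cup\{z\})\setminus\{x,y\}\rangle:\ Y\in\mathcal Y,\ x,y,z\in V,\ x\ne y\}.$$
The choice $z=x$ is allowed, and $|\mathcal S(\mathcal Y)|\le n^3|\mathcal Y|$. The next proof detects arrows by enlarging a separating set, as do the recovery algorithms in Refs. [8,11]. Its last step adapts the proof of Lemma 2.1 in Ref. [12].

**Lemma 2.3.** *Suppose that in each of two chain graphs $G,H$ every vertex is screened by a member of $\mathcal Y$. If their $\mathcal S(\mathcal Y)$-records agree, then they induce the same model.*

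**Proof.** By Lemma 2.2, two vertices $u,v$ are non-adjacent iff the record contains a triplet $\langle u,v|Y\setminus\{u,v\}\rangle$ with $Y\in\mathcal Y$. So the underlying graphs agree.

Let $u\to z-\cdots\leftarrow v$ be a complex in $G$, and take such a triplet $\langle u,v|Z\rangle$ from the record. The vertices $u,v$ are adjacent in $G^X$ whenever $X$ contains $z$. Hence $z\notin Z$, and $\langle u,v|Z\cup\{z\}\rangle$ is not represented in $G$. Both triplets belong to $\mathcal S(\mathcal Y)$, so the first is represented in $H$ and the second is not. By (1), $z$ is not an ancestor of $u$ in $H$, whence $u\to z$ in $H$. Thus every complex arrow of either graph is an arrow of the other, with the same direction.

A complex of $G$ is therefore an induced path of $H$ which starts with a forward arrow and ends with a backward arrow. Its first backward arrow in $H$, and the last forward arrow before it, bound a complex of $H$. Both are arrows of $G$, so they are the end edges of the path. Hence the whole path is a complex of $H$. Symmetry and Theorem 2.1 finish the proof. □

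For disjoint sets $A,B$ write
$$\kappa(A,B)=\binom{|A|+|B|}{|A|}.$$
The following facts are standard tools related to the set-pair inequality of Bollobás [2].

**Lemma 2.4.** (a) *For every $K\ge1$ there is a family $\mathcal Y_K$ of at most $6n^2K$ subsets of $V$ such that, for all disjoint $A,B\subseteq V$ with $\kappa(A,B)\le K$, some member contains $A$ and misses $B$.*

(b) *Let $\pi$ be a uniformly random bijection between two finite sets, let $A,B$ be disjoint subsets of its domain, and let $X$ be fixed. The probability that $X$ contains $\pi(A)$ and misses $\pi(B)$ is at most $1/\kappa(A,B)$.*

**Proof.** (a) Take all initial segments of $\lceil2nK\rceil$ independent random orderings of $V$. One ordering puts $A$ before $B$ with probability $1/\kappa(A,B)$. So the probability that some required pair is not served is at most $3^ne^{-2n}<1$.

(b) Given $\pi(A\cup B)$, the set $\pi(A)$ has $\kappa(A,B)$ equally likely values. It must equal $X\cap\pi(A\cup B)$. □

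### 2.4. Random chain graphs

Choose $G$ uniformly from $\mathcal G_n$. List its vertices layer by layer, in uniformly random order within each layer. Let $\pi(j)$ be the vertex in *position* $j$, and let $\hat G$ be the resulting *numbered graph* on $\{1,\dots,n\}$. Intervals of positions are always intersected with $\{1,\dots,n\}$. When $\pi$ is fixed, we identify a vertex with its position.

A pair of positions is *free* if their layers are neither equal nor consecutive. The *frame* consists of the layer sizes and the edges of $\hat G$ on the pairs that are not free. The probability of an outcome $(\hat G,\pi)$ depends only on the layer sizes. The description of layers in Section 2.3 therefore gives two facts:

- $\pi$ is uniform and independent of $\hat G$;
- given the frame, the free pairs carry forward arrows independently, each with probability $1/2$.

For DAGs this is the tower decomposition of Refs. [1,9].

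**Lemma 2.5.** *The probability that a layer of size $k$ starts at a given position is at most $32\cdot2^k/k!$.*

**Proof.** Put $g_m=|\mathcal G_m|/(m!\,2^{\binom m2})$ and $g_0=1$. Let $i+k+m=n$. A graph in which a layer of size $k$ starts at position $i+1$ is specified by an ordered partition into sets of sizes $i,k,m$, the three induced subgraphs, and the forward arrows between the sets. The middle subgraph is undirected. So the probability in question is at most
$$\frac{g_ig_m}{k!\,g_n}.\tag{2}$$

Add to a graph a new vertex whose edges are incoming arrows, at least one of them from the last layer. This vertex alone forms the new last layer. It follows that $g_{m+1}\ge g_m/2$. By (2) with $i=0$, the first layer has five or more vertices with probability at most $\sum_{k\ge5}2^k/k!=e^2-7<1/2$.

Now take a graph on $i\ge1$ vertices, and a graph on $m\ge1$ other vertices whose first layer has at most four vertices. Add arrows from the former to the latter. For at least $1/16$ of the choices, each vertex in the first layer of the latter gets a parent in the last layer of the former. The two sequences of layers are then concatenated, so the two graphs can be recovered from the result. Hence $g_{i+m}\ge g_ig_m/32$, which also holds if $im=0$. Thus $g_n\ge2^{-k}g_ig_m/32$, and we substitute this in (2). □

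In particular, a layer of size at least $k$ starts at a given position with probability $O(e^{-2k})$, uniformly in $n$ and in the position.

The next lemma lets us pass from graphs to models. For DAGs it is known [9,10]. The proof below covers both classes.

**Lemma 2.6.** *There is a constant $C$ such that, for every $n$, the fraction of models having any given property is at most $C$ times the probability that the model of $G$ has it.*

**Proof.** It suffices to show that there are at least $|\mathcal G_n|/C$ models. For a constant $s$ consider two conditions:

(i) for every position $j>s$, each layer meeting $[1,j]$ has at most $j/10$ vertices;

(ii) every arrow $i\to j$ with $j>s$ is a complex arrow.

By Lemma 2.5, (i) fails with probability $O(\sum_{i\ge1}e^{-\max(i,s)/5})$. Fix a frame satisfying (i), and positions $i<j$ with $j>s$. Excluding at most five layers leaves at least $j/2$ positions $k<j$ for which both $\{k,i\}$ and $\{k,j\}$ are free. Independently, each is a parent of $j$ not adjacent to $i$ with probability $1/4$. One such $k$ makes an arrow $i\to j$ a complex arrow. So (ii) fails with conditional probability at most $\sum_{j>s}j(3/4)^{j/2}$. Fix $s$ so large that (i) and (ii) hold together with probability at least $1/2$ for all $n$.

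Suppose that they hold. By (i), a layer ending at position $j>s$ is preceded by at least $j/2$ positions. Consequently the union $U$ of the layers meeting $[1,s]$ has at most $2s$ vertices, and the first $2s$ layers have at most $s4^s$ vertices.

Let $L$ be the largest chain graph equivalent to $G$, and let $W$ be the set of vertices with at most $2s$ ancestors in $L$. By (ii) and Theorem 2.1, $L$ differs from $G$ only inside $U$. So $U$ is closed under taking ancestors in $L$, and $U\subseteq W$. A vertex in the $k$th layer of $G$ has at least $k$ ancestors in $G$, and hence in $L$. So $|W|\le s4^s$.

Thus $G$ arises from $L$ by orienting some lines inside a set of bounded size determined by $L$. At least half of the graphs in $\mathcal G_n$ have a numbering satisfying (i) and (ii), and each model is induced by a bounded number of them. □

Put $w=\lceil\ln n\rceil$ and $\ell=30w$.

**Definition 2.2.** A numbered graph is *regular* if it has the following properties.

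(R1) Every layer has at most $w$ vertices.

(R2) For all positions $j$ and $i,i'\le j-\ell$, possibly with $i=i'$, there is $k$ such that $i\to k$, $i'\to k$ and $k\to j$.

(R3) For every position $j$ and every interval $I\subseteq[1,j-\ell]$, the number $|\mathrm{pa}(j)\cap I|$ differs from $|I|/2$ by at most $\sqrt{2|I|\ln n}$.

**Lemma 2.7.** *The graph $\hat G$ is regular with probability $1-o(1)$.*

**Proof.** By Lemma 2.5, (R1) fails with probability $O(1/n)$. Fix a frame satisfying (R1). All pairs at distance at least $2w$ are then free. In (R2), the positions $k\in[j-\ell+2w,j-2w]$ succeed independently, each with probability at least $1/8$. So (R2) fails with probability at most $n^3(7/8)^{26w}=o(1)$. By Hoeffding's inequality [6], (R3) fails with probability at most $n^3\cdot2n^{-4}$. □

## 3. The threshold for a fixed set of triplets

### 3.1. Hidden arrows

We first show that a triplet is sensitive to the early parents of a vertex only if its support is placed in a special way.

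**Definition 3.1.** A set $X$ *fits* position $j$ in a numbered graph if
$$\mathrm{pa}(j)\cap[1,j-\ell]\ \subseteq\ X\ \subseteq\ [1,j+\ell].$$

**Lemma 3.1.** *Let $G$ be a regular numbered graph, let $\langle x,y|Z\rangle$ have support $X$, and put $\mu=\max X$.*

(a) *We have $[1,\mu-\ell]\subseteq\mathrm{an}(X)\subseteq[1,\mu+w]$, and $[1,\mu-\ell]$ is complete in $G^X$.*

(b) *If the triplet is represented, then $X$ fits a position in $(\mu-\ell,\mu]$.*

**Proof.** Part (a) follows from (R1) and from (R2) with $j=\mu$.

For (b), put $Q=[1,\mu-\ell]\setminus Z$. If each of $x,y$ belonged to $Q$ or had a parent in $Q$, then (a) would give a path from $x$ to $y$ in $G^X$ avoiding $Z$. So some $j\in\{x,y\}$ satisfies $j>\mu-\ell$ and $\mathrm{pa}(j)\cap[1,\mu-\ell]\subseteq Z$. Since $j\le\mu$, the set $X$ fits $j$. □

**Lemma 3.2.** *Let $G,H$ be regular numbered graphs which differ only in arrows from $E=[1,j-\ell]$ to $j$. Suppose that the support $X$ of $\langle x,y|Z\rangle$ fits $j$ in neither graph. Then the triplet is represented in both graphs or in neither.*

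**Proof.** If $j\notin\mathrm{an}(X)$ in one graph, then the set $\mathrm{an}(X)$ and the subgraph it induces are the same in both, and we are done.

Suppose that $j\in\mathrm{an}(X)$ in both graphs. By (R2), both ancestral sets contain $E$. Each is therefore closed under taking ancestors in the other graph, so they coincide. Also by (R2), $E$ is complete in both moral graphs.

Let $N$ consist of $j$ and of those parents of its component which lie outside $E$. This set is the same in $G$ and $H$, and $N\subseteq[1,j]$. The graphs $G^X$ and $H^X$ can differ only in edges between $E$ and $N$.

If $\max X>j+\ell$, then $[1,j]$ is complete in both moral graphs by Lemma 3.1(a), so they are equal.

Otherwise, since $X$ does not fit $j$ in $H$, the vertex $j$ has a parent $z\in E\setminus X$ in $H$. In $H^X$ this parent is adjacent to every other vertex of $E\cup N$. So any edge of $G^X$ missing from $H^X$ can be replaced by a detour through $z$. A path from $x$ to $y$ avoiding $Z$ in $G^X$ thus yields one in $H^X$. The converse is symmetric. □

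### 3.2. Main results

Put
$$\varphi=\frac{1+\sqrt5}2,\qquad\tau=1-\frac1{\sqrt5},\qquad\gamma=\sqrt{\frac{3\tau}2}=0.910\ldots$$

Both proofs use the same estimates. Let $p=\varphi^{-2}$, so that $1-p=\varphi^{-1}$ and $\tau=2p/(1+p)$. For non-negative integers $a,b$ with $a+b>0$,
$$\binom{a+b}a=\varphi^{2a+b}\,\Pr[\mathrm{Bin}(a+b,p)=a].$$
Writing $\delta=a-p(a+b)$, we obtain
$$\frac{\varphi^{2a+b}}{a+b+1}\,e^{-5\delta^2/(a+b)}\ \le\ \binom{a+b}a\ \le\ \varphi^{2a+b}e^{-2\delta^2/(a+b)}.\tag{3}$$
The upper bound is Hoeffding's inequality. The lower bound follows from the usual estimate $\Pr[\mathrm{Bin}(m,p)=a]\ge e^{-mD}/(m+1)$, because the relative entropy $D$ of $a/m$ with respect to $p$ is at most $(a/m-p)^2/(p(1-p))$, and $p(1-p)>1/5$.

For a position $j$ put
$$d_j=|\mathrm{pa}(j)\cap[1,j-\ell]|-\tfrac12\max(j-\ell,0).$$
In a regular graph, $|d_j|\le\sqrt{2n\ln n}$. If moreover $a=j/2+d_j+O(\ell)$ and $b=n-j+O(\ell)$, then
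$$2a+b=n+2d_j+O(\ell),\qquad\delta=\tfrac{1+p}2(j-\tau n)+O(\sqrt{n\ln n}).\tag{4}$$

Given a frame satisfying (R1), the $d_j$ are independent centred binomial variables. For fixed $c>0$, the normal approximation of binomial tails (Ref. [3], Chapter VII) gives
$$\Pr\big[2d_j\ge c\sqrt{n\ln n}\,\big]=n^{-c^2/(2\tau)+o(1)},\tag{5}$$
uniformly for $|j-\tau n|\le n^{3/4}\ln n$. The constant $\gamma$ is chosen so that $\gamma^2/(2\tau)=3/4$.

**Theorem 3.3.** *Fix $\varepsilon>0$. Every set $\mathcal S$ of at most $\varphi^{\,n+(\gamma-\varepsilon)\sqrt{n\ln n}}$ elementary triplets has resolution $o(1)$.*

**Proof.** We may assume $\varepsilon<\gamma$. Fix a decoder. By Lemma 2.6, it suffices to show that it recovers the model of the random graph $G$ with probability $o(1)$.

Let $J$ be the set of positions with $|j-\tau n|\le n^{3/4}$. Call $j\in J$ *heavy* if $2d_j\ge(\gamma-\varepsilon/2)\sqrt{n\ln n}$. By (5), independence and Lemma 2.7, with probability $1-o(1)$ the graph $\hat G$ is regular and has a heavy position.

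Fix such a graph $\hat G$ and a heavy position $j$. Put $A=\mathrm{pa}(j)\cap[1,j-\ell]$ and $B=(j+\ell,n]$. For $a=|A|$ and $b=|B|$ we have $a+b\ge n/3$, and (4) gives $\delta=O(n^{3/4})$. By (3),
$$\kappa(A,B)\ge\varphi^{\,n+(\gamma-\varepsilon/2)\sqrt{n\ln n}-O(\sqrt n)}.$$
A support that fits $j$ must contain $\pi(A)$ and miss $\pi(B)$. The bijection $\pi$ is still uniform. By Lemma 2.4(b), the probability that the support of some triplet in $\mathcal S$ fits $j$ is at most $|\mathcal S|/\kappa(A,B)=o(1)$.

Let $\mathcal H_j$ be the event that $\hat G$ is regular and no support from $\mathcal S$ fits $j$. We have shown that, with probability $1-o(1)$, the event $\mathcal H_j$ occurs for some $j\in J$.

Now fix $j\in J$. Condition on a frame satisfying (R1), on $\pi$, and on all edges except the arrows from $[1,j-\ell]$ to $j$. There remain $2^{j-\ell}\ge2^{n/2}$ equally likely graphs. They induce different models, since their underlying graphs differ. By Lemma 3.2, all those in $\mathcal H_j$ have the same record, so the decoder recovers at most one of them. Summing over $j$, we find that it succeeds with probability at most $o(1)+n2^{-n/2}$. □

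**Theorem 3.4.** *Fix $\varepsilon>0$. There is a set of at most $\varphi^{\,n+(\gamma+\varepsilon)\sqrt{n\ln n}}$ elementary triplets with resolution $1-o(1)$.*

**Proof.** Put $K=\varphi^{\,n+(\gamma+\varepsilon/2)\sqrt{n\ln n}}$ and take $\mathcal S(\mathcal Y_K)$. Its size is at most $6n^5K$, which is within the bound for large $n$.

For a position $j$, let $A_j=\mathrm{bd}(j)$ and let $B_j$ be the union of the layers after that of $j$. In a regular graph, (4) applies to $a=|A_j|$ and $b=|B_j|$.

If $|j-\tau n|>n^{3/4}\ln n$, then $2\delta^2/(a+b)\ge\frac12\sqrt n\ln^2n$ for large $n$. So (3) gives $\kappa(A_j,B_j)\le\varphi^n$.

There are $O(n^{3/4}\ln n)$ other positions. By (5), with probability $1-o(1)$ they all satisfy $2d_j\le(\gamma+\varepsilon/4)\sqrt{n\ln n}$. Then (3) gives $\kappa(A_j,B_j)\le K$ for them as well.

Thus, with probability $1-o(1)$, every vertex of $G$ is screened by a member of $\mathcal Y_K$. By Lemma 2.6, a fraction $1-o(1)$ of the models are induced by a graph with this property. By Lemma 2.3, these models have distinct records. □

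## 4. Records made in stages

A *scheme with $r$ stages* inspects $r$ sets of elementary triplets in turn and learns which of their members belong to the model. Each set may depend on the answers from earlier stages. The *size* of the scheme is the largest total number of triplets it inspects. The record of a model is now the whole sequence of answers, and resolution is defined as before.

### 4.1. Preliminaries

For real $a,b\ge0$ put
$$\Lambda(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b.$$
This function is symmetric, homogeneous of degree one, and non-decreasing in each variable. For integers,
$$\frac{e^{\Lambda(a,b)}}{a+b+1}\le\binom{a+b}a\le e^{\Lambda(a,b)}.\tag{6}$$

Let $h(t)=\Lambda(t/2,1-t)$ for $t\in[0,1]$. Then $h(0)=h(1)=0$, and
$$h'(t)=\ln\frac{1-t}{\sqrt{(t/2)(1-t/2)}}.$$
So $h$ is strictly concave, with maximum $h(\tau)=\ln\varphi$. Let $\omega(y)$ be the length of the interval $\{t:h(t)\ge y\}$. The map $y\mapsto y/\omega(y)$ is an increasing continuous bijection from $(0,\ln\varphi)$ onto $(0,\infty)$. We may therefore define
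$$\alpha_1=\ln\varphi,\qquad\frac{\alpha_{r+1}}{\omega(\alpha_{r+1})}=\alpha_r.\tag{7}$$

Table 1. The first bases, rounded to two decimals

| Number of stages $r$ | 1 | 2 | 3 |
|---|---|---|---|
| $e^{\alpha_r}$ | 1.62 | 1.37 | 1.28 |

**Lemma 4.1.** *The sequence $\alpha_r$ decreases, and $\alpha_r\sim(\ln r)/(3r)$ as $r\to\infty$.*

**Proof.** Since $\omega(y)<1$ for $y>0$, the sequence decreases and has no positive limit. As $t\to0$, we have $h(t)\sim(t/2)\ln(1/t)$ and $h(1-t)\sim t\ln(1/t)$. Hence $1-\omega(y)\sim3y/\ln(1/y)$ as $y\to0$.

Put $z_r=1/\alpha_r$. By (7), $z_{r+1}-z_r\sim3/\ln z_{r+1}$. So the increments of $z_r\ln z_r$ tend to 3, and $z_r\sim3r/\ln r$. □

For the rest of this section, let $r=r(n)\ge1$ satisfy $r=o(n/\ln n)$, and put $q=\alpha_rn$. Lemma 4.1 gives $q/\ln^2n\to\infty$.

We define nested real intervals $I_k=[s_k,e_k]$, of lengths $m_k$, by $I_0=[0,n]$ and
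$$I_{k+1}=\{s_k+\xi:\ 0\le\xi\le m_k,\ \Lambda(\xi/2,m_k-\xi)\ge q\},\qquad0\le k<r.$$
Informally, $I_k$ is the part of the ordering that is still unknown after $k$ stages. By homogeneity, $m_{k+1}=m_k\,\omega(q/m_k)$. It follows from (7) that $m_k=q/\alpha_{r-k}$ for $k<r$, and that $I_r$ is a single point.

For $a+b\le n$ we have $\Lambda(a,b)\le\Lambda(a+1,b)\le(a+1)(1+\ln(n+1))$, and likewise with $a,b$ exchanged. Therefore
$$\min(\xi,m_k-\xi)/\ell\to\infty\quad\text{uniformly for }k<r\text{ and }s_k+\xi\in I_{k+1}.\tag{8}$$

For the lower bound we will disclose more information than the scheme asks for. Fix a frame satisfying (R1), and let $M$ be a non-empty interval of positions. The *view* for $M$ consists of:

- the restriction of $\pi$ to the positions outside $M$;
- all edges of $G$ whose later end has position at distance more than $\ell$ from $M$.

The edges are given as edges between elements of $V$, not between positions. The view for an interval determines the view for any larger interval.

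**Lemma 4.2.** (a) *Given the view for $M$ and the subgraph of $\hat G$ on $[1,\max M]$, the restriction of $\pi$ to $M$ is a uniform bijection onto $\pi(M)$.*

(b) *There is a rule which uses only the view to answer whether a triplet is represented. If $\hat G$ is regular, its answer is correct unless the support fits a position at distance at most $3\ell$ from $M$.*

**Proof.** (a) Let $\sigma$ be a permutation of $M$. Replace $\pi(i)$ by $\pi(\sigma(i))$ for $i\in M$. For $i\in M$ and $j>\max M+\ell$, put $i\to j$ in the new numbered graph iff $\sigma(i)\to j$ was in the old one. Only free pairs change, so this bijection of outcomes preserves probability. It also preserves the view and the subgraph on $[1,\max M]$. As $\sigma$ is arbitrary, (a) follows.

(b) Let $X$ be the support and $\mu$ its largest position. The view determines which of the following three cases occurs. Suppose that $\hat G$ is regular.

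If $\mu<\min M-2\ell$, then by Lemma 3.1(a) the view shows $\mathrm{an}(X)$ and all its edges. This determines the answer.

If $\mu>\max M+2\ell$, put $Q=[1,\max M+\ell]$. By Lemma 3.1(a), $Q$ lies in $\mathrm{an}(X)$ and is complete in $G^X$. Every edge of $G$ with an end outside $Q$ is known, so $\mathrm{an}(X)=\mathrm{an}(X\cup Q)$ is known. A component with a parent outside $Q$ lies entirely outside $Q$, so it and all its parents are known. Thus the view determines $G^X$, and hence the answer.

In the remaining case the rule answers "not represented". By Lemma 3.1(b), this can be wrong only if $X$ fits a position within $3\ell$ of $M$.

On views that belong to no regular graph, the rule may answer arbitrarily. □

### 4.2. The threshold

**Theorem 4.3.** *Fix $\varepsilon>0$ and let $1\le r=o(n/\ln n)$. Every scheme with $r$ stages and size at most $\exp((1-\varepsilon)\alpha_rn)$ has resolution $o(1)$.*

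**Proof.** Fix a decoder and condition on a frame satisfying (R1). All estimates below are uniform in this frame. Let $M_k$ be the set of positions in $(s_k,e_k+2\ell]$. These sets are nested, $M_0=[1,n]$, and for large $n$ the set $M_r$ contains a position $j_0\ge2\ell$.

Consider a simulated run in which stage $k+1$ is answered by the rule of Lemma 4.2(b) for $M_{k+1}$. If the answers become inconsistent with every model, the run stops with an arbitrary output. By induction, the triplets of stage $k+1$ are determined by the view for $M_k$. The output is determined by the view for $M_r$.

The latter view does not involve the arrows from $[1,j_0-\ell]$ to $j_0$. Given $\pi$ and all other edges, these arrows have at least $2^\ell$ equally likely configurations, all with different models. So the simulated output is correct with probability at most $2^{-\ell}$.

It remains to compare the simulated run with the real one. Let $k<r$, and let $j$ be a position within $3\ell$ of $M_{k+1}$. Choose a point $s_k+\xi\in I_{k+1}$ within $5\ell$ of $j$, and put
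$$A=\mathrm{pa}(j)\cap(s_k,j-\ell],\qquad B=(j+\ell,e_k].$$
By (8), for large $n$ the position $j$ and both sets lie in $M_k$. If $\hat G$ is regular, then (8) and (R3) give
$$|A|=(1+o(1))\,\xi/2,\qquad|B|=(1+o(1))(m_k-\xi).$$
Monotonicity and homogeneity imply $\Lambda(|A|,|B|)\ge(1-o(1))q$. By (6), for large $n$,
$$\kappa(A,B)\ge e^{(1-\varepsilon/2)q}.\tag{9}$$

Condition on the view for $M_k$ and on the subgraph of $\hat G$ on $[1,\max M_k]$. This fixes $A$, $B$ and the triplets of simulated stage $k+1$. Whenever (9) holds, Lemmas 4.2(a) and 2.4(b) show that one of their supports fits $j$ with probability at most $e^{-\varepsilon q/2}$.

Sum over $j$ and $k$. By Lemma 4.2(b), the probability that $\hat G$ is regular and some simulated answer is wrong is at most $rne^{-\varepsilon q/2}=o(1)$. If no answer is wrong, the two runs coincide. By Lemma 2.7, the real run therefore succeeds with probability $o(1)$. Lemma 2.6 completes the proof. □

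**Theorem 4.4.** *Fix $\varepsilon>0$ and let $1\le r=o(n/\ln n)$. There is a scheme with $r$ stages, size at most $\exp((1+\varepsilon)\alpha_rn)$ and resolution $1-o(1)$.*

**Proof.** Put $K=e^{(1+\varepsilon/2)q}$. Before stage $k+1$, the scheme holds a list of at most $(n+1)^{10\ell}$ pairs $(S,S')$ of subsets of $V$. We will ensure that, when $\hat G$ is regular, the list contains the pair
$$S_k=\pi([1,\lfloor s_k\rfloor]),\qquad S'_k=\pi([1,\lfloor e_k\rfloor+\ell]).$$
The initial list consists of $(\emptyset,V)$. In stage $k+1$ the scheme inspects $\mathcal S(\mathcal F_k)$, where
$$\mathcal F_k=\{S\cup(Y\cap S'):\ (S,S')\text{ is in the list},\ Y\in\mathcal Y_K\}.$$
Its size is at most $6rn^5(n+1)^{10\ell}K$. This is at most $e^{(1+\varepsilon)q}$ for large $n$, since $\ell\ln n=o(q)$.

Suppose that $\hat G$ is regular and the current list contains $(S_k,S_k')$.

*Screening.* Let $j\in(s_k,e_k]$ be a position within distance 1 of a point $s_k+\xi\in I_k$ with $\Lambda(\xi/2,m_k-\xi)\le q$. We claim that a member of $\mathcal F_k$ screens $j$.

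Let $A=\mathrm{bd}(j)\setminus S_k$, and let $B$ consist of the vertices of $S'_k$ in layers after that of $j$. By (R1), $A\subseteq S'_k$. Put $\theta=\varepsilon/4$. From (R1), (R3) and the inequality $\sqrt{2\xi\ln n}\le\theta\xi/2+(\ln n)/\theta$ we get
$$|A|\le(1+\theta)\xi/2+O(\ln n),\qquad|B|\le m_k-\xi+O(\ln n).$$
Deleting one element from $A$ or $B$ divides $\kappa(A,B)$ by at most $n$. So (6) gives
$$\ln\kappa(A,B)\le(1+\theta)q+O(\ln^2n)\le\ln K.$$
Some $Y\in\mathcal Y_K$ therefore contains $A$ and misses $B$. The set $S_k\cup(Y\cap S'_k)$ screens $j$, as claimed.

*The next list.* Let $k+1<r$. Consider a represented triplet $t=\langle x,y|Z\rangle$ with $Z=F\setminus\{x,y\}$ for some $F\in\mathcal F_k$. Let $X$ be its support and $\mu$ the largest position in $X$. The answers of this stage determine
$$U(t)=X\cup\{z\notin X:\ \langle x,y|Z\cup\{z\}\rangle\text{ is represented}\}.$$
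By (1) and Lemma 3.1(a), $U(t)\supseteq[1,\mu-\ell]$. If $z>\mu+\ell$, the same lemma makes $x,y$ adjacent in $G^{X\cup\{z\}}$. So $U(t)\subseteq[1,\mu+\ell]$. Consequently $|U(t)|$ is within $\ell$ of $\mu$, and $U(t)$ differs from the initial segment of the same size in at most $2\ell$ vertices.

Let $j$ be $\lfloor s_{k+1}\rfloor$ or $\lfloor e_{k+1}\rfloor$. By (8), $j\in(s_k,e_k]$ and $j\ge2\ell$. The inequality defining $I_{k+1}$ is an equality at its endpoints, so $j$ is screened by a member of $\mathcal F_k$. By (R3), some position in $[1,j-\ell]$ is not adjacent to $j$. Lemma 2.2 then supplies a triplet $t$ as above with $j\le\mu\le j+w$. For this triplet, $|U(t)|$ is within $2\ell$ of $j$.

For each of the two values of $j$, the scheme picks any triplet $t$ as above with $|U(t)|$ within $2\ell$ of $j$. It stops if there is none, which does not happen for a regular graph. The chosen set $U(t)$ differs from $\pi([1,j])$ in at most $4\ell$ vertices. The next list consists of all pairs obtained by changing at most $5\ell$ vertices in each of the two chosen sets. It has the required size and contains $(S_{k+1},S'_{k+1})$.

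*Identification.* For any position $j$, take the largest $k<r$ with $j\in(s_k,e_k]$. Then $j$ is not an interior point of $I_{k+1}$; for $k=r-1$ this holds because $I_r$ is a point. By the screening claim, a member of $\mathcal F_k$ screens $j$.

Two graphs with regular numberings and the same record produce the same families $\mathcal F_k$. By Lemma 2.3, applied to the union of these families, they induce the same model. By Lemmas 2.6 and 2.7, a fraction $1-o(1)$ of the models are induced by such graphs. □

**Consequence 4.5.** *Every scheme of polynomial size with $o(n/\ln n)$ stages has resolution $o(1)$.*

**Proof.** Apply Theorem 4.3, recalling that $\alpha_rn/\ln^2n\to\infty$. □

## 5. Conclusions

The table of elementary triplets in Ref. [12] cannot lose a single entry if it is to distinguish all chain graph models. For almost all models it can be shortened exponentially, to $\varphi^{\,n+(\gamma+o(1))\sqrt{n\ln n}}$ entries, and this is optimal. The obstacle lies about 55 percent of the way along the ordering. To detect the early parents of a vertex there, the support of a triplet must contain all of them and avoid nearly all later vertices.

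Each additional stage lowers the exponential base, as described by (7). For DAG models, Consequence 4.5 shows that polynomial test counts such as those of Ref. [4] cannot be achieved on a positive fraction of the models in $o(n/\ln n)$ parallel rounds. The lower bounds are uniform over schemes and decoders, so by averaging they also apply to randomized procedures.

The results are asymptotic and concern the uniform distribution on models, under which graphs are dense. They say nothing about sparse models. The upper bounds count triplets only, and no claim is made about the running time of a decoder. We have not determined the width of the window between Theorems 3.3 and 3.4, or whether $O(n/\ln n)$ stages suffice for a scheme of polynomial size.

## References

[1] E.A. Bender, L.B. Richmond, R.W. Robinson, N.C. Wormald, The asymptotic number of acyclic digraphs I, Combinatorica 6 (1986) 15–22.

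[2] B. Bollobás, On generalized graphs, Acta Math. Acad. Sci. Hungar. 16 (1965) 447–452.

[3] W. Feller, An Introduction to Probability Theory and Its Applications, vol. I, 3rd ed., Wiley, New York, 1968.

[4] M. Franquesa Monés, J. Zhang, C. Uhler, On the number of conditional independence tests in constraint-based causal discovery, arXiv:2603.21844, 2026.

[5] M. Frydenberg, The chain graph Markov property, Scand. J. Statist. 17 (1990) 333–353.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[7] S.L. Lauritzen, N. Wermuth, Graphical models for associations between variables, some of which are qualitative and some quantitative, Ann. Statist. 17 (1989) 31–57.

[8] Z. Ma, X. Xie, Z. Geng, Structural learning of chain graphs via decomposition, J. Mach. Learn. Res. 9 (2008) 2847–2880.

[9] D. Schmid, A. Sly, On the number and size of Markov equivalence classes of random directed acyclic graphs, arXiv:2209.04395, 2022.

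[10] B. Steinsky, Asymptotic behaviour of the number of labelled essential acyclic digraphs and labelled chain graphs, Graphs Combin. 20 (2004) 399–411.

[11] M. Studený, A recovery algorithm for chain graphs, Int. J. Approx. Reasoning 17 (1997) 265–293.

[12] M. Volf, M. Studený, A graphical characterization of the largest chain graphs, Int. J. Approx. Reasoning 20 (1999) 209–236.

[13] J. Zhang, K. Shiragur, C. Uhler, Membership testing in Markov equivalence classes via independence query oracles, arXiv:2403.05759, 2024.
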